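# The Minimax Number of Misidentified Labels in Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *partial-label learning* (PLL), the true label of each training instance is hidden in a set of candidates. Methods such as PRODEN work by identifying these hidden labels, yet their theory concerns the risk on fresh instances. We ask how many of the training labels must be misidentified. For every model class and every ambiguity degree, we determine the minimax number over all training designs, up to universal constants. Two combinatorial quantities govern it. A *swap dimension* counts changes of a single label, and a *spread dimension* accounts for changes of many labels at once. The answer is not determined by the growth function and the list DS dimensions together. It is attained by a progressive procedure that alternates between labeling and ranking. We also determine when all labels can be recovered, and we evaluate the bound for linear and ordinal models.

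## 1. Introduction

A partially labeled example is an instance together with several candidate labels, one of which is correct. Lv et al. (2020) place the recovery of this label at the center of PLL. They score a classifier by its minimal loss over the candidates, and their method PRODEN alternates between updating a model and updating its guesses of the true labels. Besides test accuracy, they report the fraction of training labels recovered.

Their estimation error bound, like the learnability bound of Liu & Dietterich (2014), concerns fresh instances. Identification is a different task, because the instance to be labeled comes with its own candidate set. A classifier that places the true label second is wrong at test time. It still identifies the label unless its first choice happens to be a candidate. How many training labels, then, does the best possible method get wrong?

We show that there are only two obstructions. A false candidate may allow one label to change while all the others stay fixed. Alternatively, the model may have so many well-dispersed labelings that the false candidates contain a large part of one of them. Our contributions are as follows.

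- **Characterization.** We determine the minimax number of misidentified labels for every class and every ambiguity degree, with no logarithmic gap (Theorem 1). The first obstruction alone determines the probability of recovering all labels (Corollary 1).
- **Method.** We give a progressive procedure that attains the bound. In contrast, an arbitrary minimizer of the empirical minimal loss can be worse by an unbounded factor.

The results are statistical. We make no claim of computational efficiency, and we have not optimized the constants.

## 2. Background

This section fixes notation and reviews the related work. The symbols $\asymp$, $O$ and $\Omega$ hide universal constants, and $\log$ is the natural logarithm.

### 2.1. Ordinary Multi-Class Classification

Let $\mathcal H$ be a nonempty class of functions from $\mathcal X$ to $\mathcal Y=[c]$. Given instances $x_1,\dots,x_m$, possibly with repetitions, and $I\subseteq[m]$, let
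$$\mathcal H_I=\{(h(x_i))_{i\in I}:h\in\mathcal H\}$$
be the set of *patterns* on $I$. The growth function $\Pi(m)$ is the largest possible value of $|\mathcal H_{[m]}|$.

Two patterns are *$i$-neighbors* if they differ exactly at $i$. For $v\in F\subseteq\mathcal H_{[m]}$, let $\deg_i^F(v)$ be the number of $i$-neighbors of $v$ in $F$. These neighbors and $v$ form a *line* of $F$. The list DS dimension $\mathrm{DS}_r$ is the largest $m$ for which some nonempty $F$ has $\deg_i^F(v)\ge r$ for all $v$ and $i$ (Daniely & Shalev-Shwartz, 2014; Charikar & Pabbaraju, 2023).

Building on Hanneke et al. (2026a), Pabbaraju (2026) proved that every such family $F\subseteq\mathcal H_{[m]}$, whatever its degrees, satisfies
$$\sum_{\text{lines }e\text{ of }F}(|e|-r)_+\le \mathrm{DS}_r\,|F|.\tag{1}$$
He deduced that the optimal test error with ordinary labels scales as $\mathrm{DS}_1/n$. We need (1) only for the linear example.

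### 2.2. Partial-Label Learning

We keep the deterministic scenario and the ambiguity condition of Lv et al. (2020). A *$\gamma$-sample* of size $n$ consists of instances $x_1,\dots,x_n$, a true pattern $y\in\mathcal H_{[n]}$, and independent random sets $S_i\subseteq\mathcal Y$ such that
$$y_i\in S_i,\qquad \Pr(j\in S_i)\le\gamma\quad\text{for all }j\ne y_i .$$
Under *binomial flipping*, each false label enters independently with the same probability. We allow $S_i=\mathcal Y$, which can be avoided by adding an unused label.

An *identifier* knows $\mathcal H$ and $\gamma$, sees $(x_i,S_i)_{i\le n}$, and outputs $\hat y\in\mathcal Y^n$, possibly at random. We study
$$M_\gamma(\mathcal H)=\sup_n\ \inf_{\text{identifiers}}\ \sup_{\gamma\text{-samples of size }n}\ \mathbb E\,|\{i:\hat y_i\ne y_i\}| .$$
The instances are arbitrary, as is usual in transduction. Our upper bounds therefore also cover i.i.d. instances, whereas our lower bounds choose the instances.

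A pattern $v$ is *feasible* if $v_i\in S_i$ at each of its indices. For the zero-one loss, the feasible patterns in $\mathcal H_{[n]}$ are exactly the minimizers of the empirical risk of Lv et al. (2020).

Cour et al. (2011) introduced the ambiguity degree and gave sufficient conditions for disambiguation with a convex loss. Liu & Dietterich (2014) bounded the test error of feasible classifiers by the Natarajan dimension, with logarithmic factors. Cabannes et al. (2021) obtained exponential rates for a disambiguation method under assumptions on the distribution. We know of no earlier characterization of the identification error for general classes.

### 2.3. Spread Distributions and Planted Recovery

A distribution $\pi$ on $\mathcal Y^m$ is *$q$-spread* if $\pi(v_I=u)\le q^{|I|}$ for all $I\subseteq[m]$ and $u\in\mathcal Y^I$. The notion comes from the study of thresholds and sunflowers (Talagrand, 2010; Alweiss et al., 2021; Frankston et al., 2021).

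Mossel et al. (2022) proved the spread lemma by planting and posterior resampling, and one of our lower bounds adapts their argument. Mossel et al. (2023) and Lee et al. (2025) relate thresholds of this kind to the recovery of a planted subgraph. There, the prior and the noise are known. Our upper bound has to hold for every true pattern and for unknown laws of the candidate sets.

## 3. Identification from Partial Labels

In this section we define the two dimensions and state the main bound.

### 3.1. Swap Dimension and Spread Dimension

Let $\gamma\le1/2$. The *swap dimension* is
$$\lambda_\gamma=\sup_{m,\;x_1,\dots,x_m}\ \ \sup_{\emptyset\ne F\subseteq\mathcal H_{[m]}}\ \ \min_{v\in F}\ \sum_{i=1}^m\min\{1,\gamma\deg_i^F(v)\}.$$
Under binomial flipping, the $i$-th summand is comparable to the probability that some $i$-neighbor of the truth is feasible. Adding neighbor counts over coordinates also underlies the bandit DS dimension of Hanneke et al. (2026b).

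The *spread dimension* is
$$\sigma_\gamma=\sup\{m:\ \mathcal H_{[m]}\text{ supports a }(\gamma/2)\text{-spread distribution for some }x_1,\dots,x_m\}.$$

Write $\mathcal H(x)=\{h(x):h\in\mathcal H\}$. Taking $m=1$ in the first definition gives
$$\min\{1,\gamma(|\mathcal H(x)|-1)\}\le\lambda_\gamma .\tag{2}$$
Every instance in the second definition has at least $2/\gamma$ possible labels. Hence $\sigma_\gamma\ge1$ implies $\lambda_\gamma\ge1$.

Neither dimension bounds the other. A binary class has $\sigma_\gamma=0$ and can have any large $\lambda_\gamma$. The class of constant functions has $\lambda_\gamma\le1$ and $\sigma_\gamma=\lfloor\log c/\log(2/\gamma)\rfloor$.

### 3.2. Identification Error Bound

**Theorem 1.** *For every $c$, every $\mathcal H$ and every $\gamma\in(0,1)$, with $\bar\gamma=\min\{\gamma,1/2\}$,*
$$M_\gamma(\mathcal H)\asymp\frac{\lambda_{\bar\gamma}+\sigma_{\bar\gamma}}{1-\gamma}.$$
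*The lower bound holds already under binomial flipping.*

When the dimensions are finite, the number of misidentified labels stays bounded as the training set grows. Moreover, instance-dependent candidates are harder than binomial flipping by at most a constant factor.

**Corollary 1.** *Let $\gamma\le1/2$. The minimax probability of misidentifying at least one label, maximized over $n$, is $\asymp\min\{1,\lambda_\gamma\}$.*

The proofs are given in Appendices A–D.

Minimizing the empirical risk does not suffice to attain Theorem 1. Let $\mathcal X$ be infinite, and let $\mathcal H$ consist of the functions that equal $1$ everywhere, except possibly at one instance where they equal $2$. For $\gamma\le1/2$ we have $\lambda_\gamma=\gamma$ and $\sigma_\gamma=0$, so $M_\gamma\asymp\gamma$.

Now take $\lceil\gamma^{-r}\rceil$ distinct instances with true label $1$, repeat each $r$ times, and flip with probability $\gamma$. With probability at least $1-1/e$, some instance has the label $2$ in all its $r$ sets. A feasible pattern then makes $r$ errors, and $r$ is arbitrary.

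On the other hand, moving any $\hat y$ to the nearest feasible pattern at most doubles its number of errors. So a suitably chosen minimizer is optimal, and the task is to choose it.

## 4. Progressive Solution

The main case is that of $\gamma$ below a universal constant $\gamma_0$, and we describe it here. Larger $\gamma$ is handled by a simpler progressive vote in Appendix D. Write $\lambda=\lambda_\gamma$, $\sigma=\sigma_\gamma$ and $D=\lambda+\sigma$, and assume $D<\infty$.

A *ranker* $\rho$ orders the labels at each index $i$, and $\rho(i,j)$ is the number of labels placed above $j$. Our base learner is a ranking version of the one-inclusion predictor (Haussler et al., 1994).

**Lemma 1.** *Fix $x_1,\dots,x_n$. To each $T\subseteq[n]$ and $u\in\mathcal Y^T$ one can assign a ranker $\rho[u]$ on $[n]\setminus T$ such that, for all $U\subseteq[n]$ and $v\in\mathcal H_U$,*
$$\sum_{i\in U}\min\{1,\gamma\,\rho[v_{U\setminus i}](i,v_i)\}\le\lambda .$$

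*Proof.* For each $U$, remove the patterns of $\mathcal H_U$ one at a time. By the definition of $\lambda$, we can always remove a pattern $v$ with $\sum_i\min\{1,\gamma\deg_i(v)\}\le\lambda$ in the remaining family.

At index $i$, let $\rho[u]$ list first the labels $j$ with $(u,j)\in\mathcal H_{T\cup i}$, in reverse order of removal, and then the other labels in increasing order. Then $\rho[v_{U\setminus i}](i,v_i)$ counts the $i$-neighbors of $v$ removed after $v$. ∎

Set $\alpha=1/416$. Define a capped rank loss and its minimal version by
$$\ell(\rho;i,j)=\min\{1,\gamma\rho(i,j)/\alpha\},\qquad \ell_{\min}(\rho;i)=\min_{j\in S_i}\ell(\rho;i,j).$$
The labels with loss below $1$ form the *shortlist* at $i$. An index is *flagged* if none of its candidates is shortlisted.

The algorithm builds rules $f_0,f_1,\dots$. Each rule labels an unused index $i$ from its own set $S_i$ and the data used so far.

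> **Algorithm 1** (run once for each target index)
>
> Put the target last and shuffle the other indices. Let $f_0(i)$ be the smallest label in $S_i\cap\mathcal H(x_i)$. For $k=1,2,\dots$, take the next three batches $A,B,C$ of size $m=2^{k-1}$, as long as they fit before the target.
>
> 1. **Label.** Set $\tilde y_i=f_{k-1}(i)$ for $i\in A$. For every $T\subseteq A$, let $\rho_T=\rho[\tilde y_T]$.
> 2. **Reweight.** Write $B=(b_1,\dots,b_m)$, and let $w_t(T)\propto\exp\big(-\sum_{t'<t}\ell_{\min}(\rho_T;b_{t'})\big)$. Draw $t$ uniformly from $[m]$, draw $T\sim w_t$, and set $\rho=\rho_T$.
> 3. **Identify.** If $\rho$ does not flag $i$, let $f_k(i)$ be its best-ranked candidate. Otherwise, read $f_k(i)$ from the lexicographically first feasible pattern on the set of flagged indices in $C\cup\{i\}$.
>
> Apply the last rule to the target.

Step 2 tolerates wrong labels. If $A$ contains $N$ of them, the subsets that avoid them have initial weight $2^{-N}$, however large $A$ is. This step combines exponential weights (Freund & Schapire, 1997) with the idea of generating hypotheses by a realizable learner and validating them (cf. Hopkins et al., 2022).

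Step 3 repairs the region where the shortlists fail. It relies on the following lemma, in which the two dimensions act together.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $\beta>0$ and $K<\infty$, depending only on $\varepsilon$, with the following property. Let $\gamma\le\beta$ and $D=\lambda_\gamma+\sigma_\gamma$. In any $2\gamma$-sample of size $m$, the largest number $Z$ of errors made by a feasible pattern satisfies*
$$\mathbb EZ\le11\varepsilon m+KD .$$

Take $\varepsilon=\alpha$ and set $\gamma_0=\min\{\alpha,\beta\}$. Let the target be uniformly random, and let $\eta_k$ be the probability that $f_k$ mislabels it.

**Lemma 3.** *If $\gamma\le\gamma_0$, then $\eta_0\le\lambda$ and $\eta_k\le\frac14\eta_{k-1}+O(2^{-k}D)$.*

By induction, $\eta_k=O(2^{-k}D)$. The first $k$ rounds use $3(2^k-1)$ indices, so the last round has $n\le6\cdot2^k$. The expected total number of errors is therefore $n\eta_k=O(D)$. This is the upper bound of Theorem 1 for $\gamma\le\gamma_0$.

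## 5. Examples

We evaluate Theorem 1 in three cases, with proofs in Appendix E. The first is the linear model, which is also the simplest model in the experiments of Lv et al. (2020).

**Proposition 1.** *Let $d\ge2$ and $c\ge3$. For the classifiers $x\mapsto\arg\max_j\langle w_j,x\rangle$ on $\mathbb R^d$, with ties broken by index,*
$$M_\gamma\asymp\begin{cases}\gamma\,d\,c^2,&\gamma\le1/c,\\[2pt] d\,c\,\log c\,/\log(1/\gamma),&\gamma>1/c.\end{cases}$$

For ordinal labels, identification can be far easier than prediction.

**Proposition 2.** *For the nondecreasing functions from $\mathbb R$ to $[c]$, with $c\ge2$, we have $M_\gamma\asymp\gamma c/(1-\gamma)$ and $\mathrm{DS}_1=c-1$.*

At $\gamma=1/c$, a set contains about one false candidate under binomial flipping. Only $O(1)$ training labels are then lost, although the test error scales as $c/n$ even with ordinary labels.

Finally, the usual complexity measures cannot replace the two dimensions.

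**Proposition 3.** *For every integer $k\ge2$ there are $\gamma$ and two classes with the same growth function and the same $\mathrm{DS}_r$ for all $r$, such that $M_\gamma=O(\log k)$ for the first and $M_\gamma=\Omega(k)$ for the second.*

## 6. Conclusion

We determined, up to universal constants, how many true labels must be lost when a partially labeled training set is disambiguated. Single swaps and spread families account for all of the loss, and a progressive procedure based on the minimal loss attains the limit. We leave open when efficient methods, PRODEN among them, attain it, and what the exact counterpart of the spread dimension is for i.i.d. instances.

## References

- Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. Majority-of-three: the simplest optimal learner? *COLT*, 2024.
- Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
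- Anstee, R., Rónyai, L., and Sali, A. Shattering news. *Graphs Combin.*, 2002.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Cabannes, V., Bach, F., and Rudi, A. Disambiguation of weak supervision with exponential convergence rates. arXiv:2102.02789, 2021.
- Charikar, M. and Pabbaraju, C. A characterization of list learnability. *STOC*, 2023.
- Cour, T., Sapp, B., and Taskar, B. Learning from partial labels. *JMLR*, 2011.
- Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
- Felszeghy, B., Ráth, B., and Rónyai, L. The lex game and some applications. *J. Symb. Comput.*, 2006.
- Frankston, K., Kahn, J., Narayanan, B., and Park, J. Thresholds versus fractional expectation-thresholds. *Ann. Math.*, 2021.
- Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
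- Hanneke, S. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026a.
- Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A. PAC learning with bandit feedback: sharp sample complexity in the realizable setting. Preprint, 2026b (cited from memory).
- Haussler, D., Littlestone, N., and Warmuth, M. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.*, 1994.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. Realizable learning is all you need. *COLT*, 2022.
- Lee, D., Pernice, F., Rajaraman, A., and Zadik, I. The fundamental limits of recovering planted subgraphs. *COLT*, 2025.
- Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.
- Liu, L. and Dietterich, T. Learnability of the superset label learning problem. *ICML*, 2014.
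- Lv, J., Xu, M., Feng, L., Niu, G., Geng, X., and Sugiyama, M. Progressive identification of true labels for partial-label learning. *ICML*, 2020.
- Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. A second moment proof of the spread lemma. Preprint, 2022.
- Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N., and Zadik, I. Sharp thresholds in inference of planted subgraphs. *COLT*, 2023.
- Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- Simon, H. U. An almost optimal PAC algorithm. *COLT*, 2015.
- Talagrand, M. Are many small sets explicitly small? *STOC*, 2010.

---

# Supplementary Material

## A. Proof of the Lower Bound in Theorem 1 and of Corollary 1

First let $\gamma\le1/2$, and use binomial flipping with probability $\gamma$ on $m$ instances. Let $\nu$ be the law of $S=(S_1,\dots,S_m)$ when *every* label enters independently with probability $\gamma$. Given the truth $y$, the density of $S$ with respect to $\nu$ is
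$$\gamma^{-m}\,\mathbb 1[y\text{ is feasible}].\tag{3}$$

**Swaps.** Draw $y$ uniformly from a family $F\subseteq\mathcal H_{[m]}$. By (3), given $S$ and $y_{[m]\setminus i}$, the truth is uniform on the feasible part of its line. Any identifier thus errs at $i$ with conditional probability at least $1/2$ whenever an $i$-neighbor in $F$ is feasible. Given $y$, this event has probability
$$1-(1-\gamma)^{\deg_i^F(y)}\ge\tfrac12\min\{1,\gamma\deg_i^F(y)\}.$$
Summing over $i$ and optimizing over $F$ gives $M_\gamma\ge\lambda_\gamma/4$.

**Spread.** Draw $y$ from a $(\gamma/2)$-spread distribution $\pi$, and draw $y'$ independently from the posterior given $S$. By (3), the marginal density of $S$ is
$$Q(S)=\gamma^{-m}\,\pi(\text{feasible patterns}),$$
so $\Pr(Q\le z)\le z$ for every $z>0$.

Let $\operatorname{dist}$ denote Hamming distance. A pattern at distance $j$ from $y$ is feasible with probability $\gamma^j$. The total $\pi$-mass of such patterns is at most $\binom mj(\gamma/2)^{m-j}$. A feasible $v$ has posterior mass $\gamma^{-m}\pi(v)/Q$. Therefore
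$$\Pr\big(\operatorname{dist}(y,y')\le m/20,\ Q>z\big)\le\frac1z\sum_{j\le m/20}\binom mj2^{j-m}\le\frac1z\Big(\frac{20^{1/20}\cdot1.1}{2}\Big)^m\le\frac{0.64^m}{z}.$$
The middle step multiplies each term by $20^{m/20-j}\ge1$ and uses the binomial theorem.

Take $z=0.8^m$. For $m\ge7$ we get $\Pr(\operatorname{dist}(y,y')\le m/20)\le2\cdot0.8^m\le1/2$. Since $(y,\hat y)$ and $(y',\hat y)$ have the same law,
$$2\,\mathbb E\operatorname{dist}(y,\hat y)\ge\mathbb E\operatorname{dist}(y,y')\ge m/40 .$$
For $1\le m\le6$ we have $\lambda_\gamma\ge1$, and the swap bound applies. Hence $M_\gamma\ge\sigma_\gamma/80$.

**Large ambiguity.** Let $\gamma>1/2$, and put
$$r=\lfloor\log2/\log(1/\gamma)\rfloor\ge\frac1{4(1-\gamma)},\qquad q=2^{-1/r}\le\gamma .$$
Repeat each instance of the constructions for ambiguity $1/2$ exactly $r$ times, and flip with probability $q$.

The $r$ sets of an instance can be simulated from one set $S_i$ flipped with probability $1/2$. Put each label of $S_i$ in all $r$ sets. For each other label, draw $r$ Bernoulli$(q)$ memberships, conditioned on not all being $1$. Running an identifier on the simulated data and reporting its answer on a random copy divides the expected number of errors by $r$. Thus
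$$M_\gamma\ge r\max\{\lambda_{1/2}/4,\ \sigma_{1/2}/80\}.\qquad∎$$

**Corollary 1.** In the swap construction, the posterior given $S$ is uniform on the feasible part of $F$. Given $y$, some neighbor is feasible with probability $1-(1-\gamma)^{\sum_i\deg_i^F(y)}$. The minimax failure probability is therefore at least $\frac14\min\{1,\lambda_\gamma\}$.

Conversely, if $\lambda_\gamma<1$ then $\sigma_\gamma=0$, and Markov's inequality with Theorem 1 gives the upper bound. For $\lambda_\gamma\ge1$ the upper bound is trivial. ∎

## B. Proof of Lemma 2

Choose $\beta\in(0,1/4)$ with $192(4\beta)^{0.3}\le\varepsilon$. Fix $s\ge\max\{1,KD\}$ indices and renumber them as $[s]$. Let $p$ be the probability that some feasible pattern in $\mathcal H_{[s]}$ is wrong at every index. We claim that, for $K$ large enough,
$$p\le\varepsilon^s.\tag{4}$$

If $\lambda\le\varepsilon/2$, then by (2) each instance has at most $\lambda/\gamma$ possible false labels, and so $p\le(2\lambda)^s\le\varepsilon^s$.

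Assume from now on that $\lambda>\varepsilon/2$ and $p>0$. Put $t=\lceil100\lambda/\beta\rceil$. Then $s\ge K\varepsilon/2$ and $t/s\le(100/\beta+2/\varepsilon)/K$. We can thus choose $K$, depending only on $\varepsilon$, so that
$$\sigma\le s/100,\qquad t\le s/4,\qquad\Big(2+\binom st\Big)e^{-s/80}\le\frac12 .$$

Whenever a feasible, everywhere wrong pattern exists, select one by a fixed rule. Let $\pi(v)$ be the probability of selecting $v$. The measure $\pi$ has total mass $p$, and independence of the sets gives
$$\pi(v_I=u)\le(2\gamma)^{|I|}\quad\text{for all }I,u.\tag{5}$$
We will cover a quarter of this mass by few partial patterns.

**Step 1: one half of a pattern gives short lists for the other half.** This step is a sample compression argument (Littlestone & Warmuth, 1986).

The *list* of $v_T$ at $i\notin T$ consists of the labels $j$ with $\gamma\rho[v_T](i,j)<\beta$. It has at most $\lceil\beta/\gamma\rceil\le2\beta/\gamma$ elements. Let $E(v,T)$ be the set of $i\notin T$ at which $v_i$ is not in this list.

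Let $|I|>t$. Choose a uniform $(t+1)$-subset $U\subseteq I$ and a uniform $i\in U$. By Lemma 1,
$$\Pr\big(i\in E(v,U\setminus i)\big)\le\frac{\lambda}{\beta(t+1)}\le\frac1{100}.$$
Given $U\setminus i$, the index $i$ is uniform on the rest of $I$. Hence
$$\text{some }T\subseteq I\text{ of size }t\text{ has }|E(v,T)\cap I|\le s/100.\tag{6}$$

Call $J\subseteq[s]$ *good for $v$* if both of the following hold:

- $0.4s\le|J|\le0.6s$;
- every $T\subseteq[s]$ of size $t$ with $|E(v,T)|\ge s/10$ satisfies $|E(v,T)\cap J|>s/40$.

By Hoeffding's inequality, a uniformly random subset fails to be good with probability at most $(2+\binom st)e^{-s/80}\le1/2$. We can therefore fix a set $J$ that is good for patterns of total $\pi$-mass at least $p/2$.

Let $v$ be such a pattern, and let $I\subseteq J$ satisfy $|J\setminus I|\le\sigma$. Then $|I|>t$. The set $T$ from (6) has $|E(v,T)\cap J|\le s/50$, so goodness forces $|E(v,T)|<s/10$. Thus the lists of $v_T$ contain $v_i$ for at least $0.3s$ indices outside $J$.

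**Step 2: there are few possibilities for the first half.** Call $u\in\mathcal Y^I$ *heavy* if $I\subseteq J$, $|J\setminus I|\le\sigma$, and
$$\pi(v_I=u)\ge(p/4)(\gamma/2)^{|I|}.$$
For each $I$ there are at most $4(2/\gamma)^{|I|}$ heavy $u$.

Let $G$ be the set of patterns with no heavy restriction. Suppose that $\pi(G)\ge p/4$, and let $\pi'$ be $\pi$ conditioned on $G$. Choose $I\subseteq J$ of maximum size such that
$$\pi'(v_I=u)\ge(\gamma/2)^{|I|}$$
for some $u$. The empty set qualifies, so such an $I$ exists.

By maximality, the law of $v_{J\setminus I}$ under $\pi'$, given $v_I=u$, is $(\gamma/2)$-spread. Hence $|J\setminus I|\le\sigma$, and $u$ is heavy. But $u$ is a restriction of a member of $G$, which is a contradiction. Thus $\pi(G)<p/4$.

**Step 3: counting.** Patterns of total mass at least $p/4$ have $J$ good and also have a heavy restriction. For each of them there are sets $T\subseteq I\subseteq J$ and $I'\subseteq[s]\setminus J$, with $|I'|=\lceil0.3s\rceil$, such that $v_I$ is heavy and $v_{I'}$ lies in the lists of $v_T$.

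There are at most $3^s$ triples $(T,I,I')$. Given the triple and $v_I$, the lists are determined. By (5),
$$\frac p4\le\sum_{(T,I,I')}4\Big(\frac2\gamma\Big)^{|I|}\Big(\frac{2\beta}\gamma\Big)^{|I'|}(2\gamma)^{|I|+|I'|}\le4\cdot12^s(4\beta)^{0.3s}.$$
So $p\le(192(4\beta)^{0.3})^s\le\varepsilon^s$, which proves (4).

**Step 4: the expectation.** For $s\ge\max\{1,KD\}$, a union bound gives
$$\Pr(Z\ge s)\le\binom ms\varepsilon^s\le(e\varepsilon m/s)^s.$$
If also $s>2e\varepsilon m$, this is at most $e\varepsilon m\,2^{1-s}$. Summing over $s\ge1$ gives $\mathbb EZ\le KD+4e\varepsilon m\le KD+11\varepsilon m$. ∎

## C. Proof of Lemma 3

The bound on $\eta_0$ follows from (2). With a uniform target, the whole order is a uniform permutation, independent of the candidate sets. No rule depends on the order of the unused indices. Thus $\eta:=\eta_{k-1}$ is the error probability of $f_{k-1}$ at every position after the first $k-1$ rounds.

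**The minimal loss reflects the true loss.** Fix an index $i$ and a ranker $\rho$ that does not depend on $S_i$. Since $\gamma\le\alpha$, at most $(2\alpha/\gamma)\,\ell(\rho;i,y_i)$ shortlisted labels lie above $y_i$. Hence
$$\Pr(S_i\text{ contains a shortlisted label above }y_i)\le2\alpha\,\ell(\rho;i,y_i)\le\tfrac12.\tag{7}$$
Outside this event, the minimal loss equals the true loss. So
$$\mathbb E\,\ell_{\min}(\rho;i)\ge\tfrac12\,\ell(\rho;i,y_i).\tag{8}$$

**Clean subsets give good rankers.** Condition on the earlier rounds and on all candidate sets. Call an unused index *clean* if $f_{k-1}$ labels it correctly. Let $T$ be a uniform subset of the clean indices of $A$, and let $b$ be the index at a fixed position of $B$.

Given the set $A\cup\{b\}$, the index $b$ is uniform in it. Let $U$ be a uniform subset of its clean indices, independent of $b$, so that we may take $T=U\setminus b$. For a clean $b$, the event $b\in U$ has probability $1/2$ and is independent of $T$. Lemma 1 then gives
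$$\mathbb E\big[\ell(\rho_T;b,y_b)\,\mathbb 1[b\text{ clean}]\big]=\frac2{m+1}\,\mathbb E\sum_{i\in U}\ell(\rho[y_{U\setminus i}];i,y_i)\le\frac{2\lambda}{\alpha m}.$$
Removing the conditioning and using $\ell\le1$, we obtain
$$\mathbb E\,\ell_{\min}(\rho_T;b)\le\mathbb E\,\ell(\rho_T;b,y_b)\le\eta+\frac{2\lambda}{\alpha m}.\tag{9}$$

**Reweighting finds a good ranker.** Put
$$L(T)=\sum_t\ell_{\min}(\rho_T;b_t),\qquad \widehat L=\sum_t\sum_Tw_t(T)\,\ell_{\min}(\rho_T;b_t).$$
Let $N$ be the number of indices of $A$ that are not clean, and let $\bar L$ be the average of $L(T)$ over clean subsets. Then
$$2^{-N}e^{-\bar L}\le2^{-m}\sum_{T\subseteq A}e^{-L(T)}\le e^{-\widehat L/2}.$$
The first inequality is Jensen's. The second applies $e^{-z}\le1-z/2$, valid on $[0,1]$, at each update. Thus $\widehat L\le2N+2\bar L$. Since $\mathbb EN=m\eta$, (9) yields
$$\mathbb E\widehat L/m\le4\eta+4\lambda/(\alpha m).$$

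Let $\xi=\mathbb E\,\ell(\rho;i,y_i)$, where $\rho$ is the selected ranker and $i$ occupies any position after $B$. The rankers $\rho_T$ and the weights $w_t$ use only positions before that of $b_t$, and $b_t$ is exchangeable with $i$. By (8),
$$\xi\le8\eta+\frac{8\lambda}{\alpha m}.\tag{10}$$

**Identification reduces the error.** An unflagged target is mislabeled only on the event in (7). This contributes at most $2\alpha\xi$ to $\eta_k$.

For a flagged target $i$, condition on everything that determines $\rho$, on the set $C\cup\{i\}$, and on which of its members are flagged. An index can be flagged only if its true label has loss $1$. In that case it is flagged with probability at least $1/2$, by (7). After the conditioning, the flagged indices therefore form a $2\gamma$-sample. Their expected number is at most $(m+1)\xi$.

The selected feasible pattern does not depend on which member of $C\cup\{i\}$ is the target, and the target is uniform in this set. By Lemma 2 with $\varepsilon=\alpha$, flagged targets contribute at most $11\alpha\xi+KD/(m+1)$. Together with (10),
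$$\eta_k\le13\alpha\xi+\frac{KD}m\le104\alpha\,\eta+\frac{(104+K)D}{m}=\frac\eta4+O(2^{-k}D).\qquad∎$$

## D. Proof of the Upper Bound in Theorem 1 for $\gamma>\gamma_0$

In this appendix $\lambda$, $\sigma$ and $D$ are taken at $\bar\gamma\ge\gamma_0$. We may assume $|\mathcal H|\ge2$, so that $D\ge\gamma_0$ by (2).

**Lemma 4.** *Let $t=\lceil\lambda/\bar\gamma\rceil$ and $\kappa=2/\bar\gamma$. Then $\Pi(m)\le\binom mt(2\kappa)^{t+\sigma}$ for $m\ge t$. In particular, for each $\varepsilon>0$, we have $\Pi(m)\le e^{\varepsilon m}$ once $m/D$ exceeds a constant depending only on $\varepsilon$.*

*Proof.* In the removal order of Lemma 1, each pattern has later neighbors in at most $t$ directions. In each direction, at most $\Pi(m-1)$ patterns are last on their lines. Hence $(m-t)\Pi(m)\le m\Pi(m-1)$, and so $\Pi(m)\le\binom mt\Pi(t)$.

To bound $\Pi(t)$ we use order shattering (Anstee et al., 2002; Felszeghy et al., 2006). Consider a tree of depth $t$ in which every node at depth $i-1$ has $b_i\ge1$ children with distinct labels. Call $(b_1,\dots,b_t)$ a *profile* of $F\subseteq\mathcal Y^t$ if, for some such tree, all root-to-leaf label sequences lie in $F$.

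The family $F$ has at least $|F|$ profiles. Indeed, split $F$ by its first label and use induction. A profile $b'$ shared by $a$ of the parts gives the $a$ profiles $(1,b'),\dots,(a,b')$.

Given a profile of $\mathcal H_{[t]}$, repeat $x_i$ exactly $e_i=\lfloor\log_\kappa b_i\rfloor$ times. A uniformly random leaf is $(1/\kappa)$-spread on these copies, so $\sum_ie_i\le\sigma$. There are at most $2^{t+\sigma}$ such vectors $(e_i)$, and each comes from at most $\kappa^{t+\sigma}$ profiles. The last claim follows because $t=O(D)$ and $\kappa=O(1)$. ∎

**Lemma 5.** *In any $(1-\delta)$-sample of size $m$, the largest number $Z$ of errors made by a feasible pattern satisfies $\mathbb EZ\le m/8+O(D/\delta)$.*

*Proof.* The claim is trivial if $\delta m=O(D)$. Assume that $\delta m/D$ exceeds a large constant.

Let $\mathcal N$ be a maximal family of patterns at pairwise distances greater than $m/32$. With positive probability, $\lceil64\log|\mathcal N|\rceil$ random indices separate all its members. Lemma 4 then gives $\log|\mathcal N|=O(D)$.

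Suppose that a feasible $v$ makes more than $m/8$ errors, and let $u\in\mathcal N$ be within distance $m/32$ of $v$. The error set $W$ of $u$ has size at least $3m/32$. The pattern $v$ agrees with $u$ on at least two thirds of $W$, but nowhere on $W'=\{i\in W:u_i\notin S_i\}$.

Fix such a $u$. Each index of $W$ belongs to $W'$ independently, with probability at least $\delta\ge1-e^{-\delta}$. So $W'$ can be coupled to contain a Poisson$(\delta|W|)$ number of independent uniform points of $W$. Except with probability $e^{-\Omega(\delta m)}$, there are at least $a=\lceil\delta m/32\rceil$ of them.

We use the $\epsilon$-net bound of Blumer et al. (1989). For a set system with growth function at most $\Pi$ and for $a\ge16$, the probability that $a$ independent points miss some member of measure above $1/2$ is at most $2\Pi(2a)2^{-a/4}$. Apply this to the sets $\{i\in W:v_i=u_i\}$, where $v$ ranges over all patterns.

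Lemma 4 and a union bound over $\mathcal N$ give $\Pr(Z>m/8)\le e^{-\Omega(\delta m)}$. Finally, $me^{-\Omega(\delta m)}=O(1/\delta)=O(D/\delta)$. ∎

We now correct a labeling by successive votes, in the spirit of Simon (2015), Hanneke (2016) and Aden-Ali et al. (2024). Let $k_*=\lceil\log_2n\rceil$ and $\theta_k=2^{k-k_*-3}$. Start from any fixed labeling $g_0$, with all indices unused. Round $k\in[k_*]$ has three steps.

1. Draw a batch containing each unused index independently with probability $\theta_k$. Among the patterns in $\mathcal H_{[n]}$ that are feasible on this batch, let $h$ be closest to $g_{k-1}$ on the indices unused before the round.
2. Let $\Delta$ be the set of still unused indices where $h\ne g_{k-1}$. Draw a second batch at rate $\theta_k$, and let $h'\in\mathcal H_{[n]}$ be feasible on it.
3. Set $g_k=h'$ on $\Delta$ and $g_k=g_{k-1}$ elsewhere.

Let $R_k$ be the set of errors of $g_k$ among the indices unused after round $k$. The truth is eligible in the first step, so $|\Delta|\le|R_{k-1}|$. Each index of $R_k$ is either an error of $h$ in $R_{k-1}$ or an error of $h'$ in $\Delta$.

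Each of the sets $R_{k-1}$ and $\Delta$ is determined before the corresponding batch is drawn, and its candidate sets have not yet been read. Regard an index outside the batch as having candidate set $\mathcal Y$. Then Lemma 5 applies conditionally to both sets, with $\delta=\theta_k(1-\gamma)$, and gives
$$\mathbb E|R_k|\le\tfrac14\,\mathbb E|R_{k-1}|+O\Big(\frac{D}{\theta_k(1-\gamma)}\Big).$$
Since $\sum_k4^{k-k_*}/\theta_k\le16$ and $4^{-k_*}n\le1$, we get $\mathbb E|R_{k_*}|=O(D/(1-\gamma))$.

Each index remains unused with probability at least $1-2\sum_k\theta_k\ge1/2$, independently of the data. To label index $i$, run the procedure conditioned on never drawing $i$, and output $g_{k_*}(i)$. The expected total number of errors is at most $2\,\mathbb E|R_{k_*}|$. This completes the proof of Theorem 1. ∎

## E. Proofs for Section 5

By Theorem 1, it suffices to treat $\gamma\le1/2$.

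**Proposition 1, upper bound.** By concavity, a line $e$ satisfies
$$|e|\min\{1,\gamma(|e|-1)\}\le2\sum_{j=0}^{|e|-1}\min\{1,\gamma j\}\le2\gamma\sum_{r=1}^{\lceil1/\gamma\rceil}(|e|-r)_+ .$$
Summing over lines and using (1) gives, for every class,
$$\lambda_\gamma\le2\gamma\sum_{r=1}^{\lceil1/\gamma\rceil}\mathrm{DS}_r.\tag{11}$$

A linear pattern on $m=udc$ instances, with $u\ge1$, is determined by the signs of at most $mc^2$ linear forms in $dc$ variables. Hence $\Pi(m)\le(2euc^2)^{dc}$. For $2\le\kappa\le c$, the inequality $\Pi(m)\ge\kappa^m$ therefore forces $m=O(dc\log c/\log\kappa)$.

A witness for $\mathrm{DS}_r$ has at least $(r+1)^m$ patterns and requires $r<c$. A witness for $\sigma_\gamma$ has at least $(2/\gamma)^m$ patterns and requires $2/\gamma\le c$. The upper bound follows from (11) and $\sum_{r\le R}1/\log(r+1)=O(R/\log(R+1))$.

**Proposition 1, lower bound.** Place $\lfloor c/2\rfloor$ distinct unit vectors in each of $\lfloor d/2\rfloor$ orthogonal planes. This gives $m\asymp dc$ instances. Let $F$ consist of the labelings that are injective on each plane. Each of them is realized by letting $w_j$ be the sum of the instances labeled $j$. Every line of $F$ has $b=\lceil c/2\rceil+1$ elements, so the uniform distribution on $F$ is $(1/b)$-spread.

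If $b\ge2/\gamma$, repeat each instance $\lfloor\log b/\log(2/\gamma)\rfloor$ times. This shows that $\sigma_\gamma=\Omega(dc\log c/\log(1/\gamma))$.

If $b<2/\gamma$, then $\lambda_\gamma\ge m\gamma(b-1)/2=\Omega(\gamma dc^2)$. In this case $c<4/\gamma\le\gamma^{-3}$, so this bound is sufficient on both sides of $\gamma=1/c$. ∎

**Proposition 2.** Sort the instances, and in any $F$ take a pattern $v$ with the largest sum. With $v_0=1$ we have $\deg_i^F(v)\le v_i-v_{i-1}$, so the degrees of $v$ sum to at most $c-1$. The cube $\prod_{i<c}\{i,i+1\}$ attains this value. Hence $\lambda_\gamma=\gamma(c-1)$ and $\mathrm{DS}_1=c-1$.

A $(\gamma/2)$-spread distribution on $m\ge1$ instances requires
$$(2/\gamma)^m\le\binom{m+c-1}m\le\big(e(1+c/m)\big)^m,$$
so $\sigma_\gamma\le5\gamma c$. ∎

**Proposition 3.** Let $\mathcal X=[k]$, $b=2^k$, $N=(2k)^k$ and $\gamma=1/(kb)$. Define
$$\mathcal H^{1}=[Nb]\times[b]^{k-1},\qquad\mathcal H^{2}=\big\{((u,v_1),\dots,(u,v_k)):u\in[N],\ v\in[b]^k\big\}.$$
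Both classes have $\Pi(m)=Nb^{\min\{m,k\}}$ for $m\ge1$. For both, $\mathrm{DS}_r$ equals $k$ when $r<b$, equals $1$ when $b\le r<Nb$, and equals $0$ otherwise.

For $\mathcal H^1$ we have $\lambda_\gamma\le1+k\gamma b=2$. Only the first instance has at least $2/\gamma$ labels, so a witness for $\sigma_\gamma$ consists of copies of it. This gives $(2/\gamma)^{\sigma_\gamma}\le Nb$, and hence $\sigma_\gamma\le1+\log_2(2k)$.

For $\mathcal H^2$, the uniform distribution gives each restriction to a nonempty $I$ probability at most $N^{-1}b^{-|I|}\le(\gamma/2)^{|I|}$. Hence $\sigma_\gamma\ge k$, and Theorem 1 gives both claims. ∎
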